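\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bPhi}{\mathbf{\Phi}}

\begin{document}

\title{An Elementary Convergence Proof for Policy Evaluation with Function
Approximation for Non-Markov Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Kara's theorem that TD(0) with linear function
approximation, driven by an ergodic non-Markov process, converges almost surely
to the projected Bellman fixed point of an auxiliary Markov decision process.
The proof consists of one second-moment estimate for the noise and one scalar
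recursion along the sample path. It uses no Poisson equation, martingale
theorem, maximal inequality or stopping time, and it needs no separate proof
that the iterates are bounded. It covers all deterministic learning rates with
$\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$, monotone or not.
\end{abstract}

\section{Introduction}

Temporal-difference methods are designed for Markov decision processes (MDPs),
but they are often run on observations that are not Markov. Kara
\cite[Theorem 1]{kara} showed that, under an ergodicity condition, policy
evaluation with linear function approximation still converges. Its limit is the
one it would have for an MDP built from the long-run statistics of the data.

The proof in \cite{kara} works with a noise term that contains the current
iterate. This term is localized by stopping times and split into four parts by
a Poisson equation. Each part is estimated both almost surely and in a maximal
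$L_2$ sense. A supermartingale argument then gives convergence on bounded paths,
and an excursion argument shows that almost all paths are bounded. This leads to
two questions:
\begin{itemize}
\item Can the probabilistic estimate be made without reference to the iterates?
\item Can boundedness and convergence be obtained from the same inequality?
\end{itemize}
We answer both affirmatively, and obtain a self-contained proof of the full
theorem.

\subsection{Related Work}

Tsitsiklis and Van Roy \cite{tvr} proved the convergence of linear
temporal-difference learning for Markov chains, and Tadi\'c \cite{tadic01}
treated uncountable state spaces. The positivity of the mean matrix and the
identification of the limit in Section \ref{sec:conv} follow the argument of
\cite{tvr}. The non-Markov formulation, the assumptions and the stationary
regime MDP are those of \cite{kara}.

One approach to dependent noise is the Poisson equation method of \cite{bmp},
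which \cite{kara} adapts. For Markov noise, Liu, Xie and Zhang \cite{liu}
recently streamlined this method by placing the Poisson correction inside the
Lyapunov function and applying an almost-supermartingale theorem. In both
\cite{kara} and \cite{liu}, the method produces errors of size
$|\alpha_{t+1}-\alpha_t|$. These need not be summable under the hypotheses of
the theorem (see Remark \ref{rem:rates}).

A second approach, which we follow, groups the iterations into blocks of
prescribed total learning rate. It comes from the ODE method and the noise
condition of Kushner and Clark \cite{kc}; see also \cite{wck}. For Markov noise,
blocks are combined with supermartingale arguments in
\cite[Proposition 4.8]{bt} and \cite{qian}. For linear recursions, Farden
\cite{farden} used covariance decay conditions, while Kouritzin
\cite{kouritzin}, Tadi\'c \cite{tadic04}, and Kouritzin and Sadeghi \cite{ks}
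deduced the behavior of the iterates from pathwise averaging hypotheses on the
coefficients. Our pathwise step is closest to the block argument of \cite{ks},
which treats symmetric matrices and power-law rates, and we claim no novelty for
the idea of that step.

To use the second approach here, one has to prove an averaging property for a
nonstationary process and arbitrary square-summable learning rates. We do this
in Lemma \ref{lem:block} by discarding the largest learning rates of each block.
Truncation is a standard device, but we do not know of an earlier use of it for
this purpose. None of the cited results is used in our proofs.

\subsection{Problem Formulation}

The data are three processes adapted to a filtration $\{\F_t\}_{t\ge0}$:
\begin{itemize}
\item states $S_t$, with values in a Borel set $\mathbb{S}\subset\R^n$;
\item real costs $C_t$;
\item controls $U_t$, with values in a Borel set $\mathbb{U}\subset\R^m$, whose
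conditional law given $S_t$ is $\gamma(\cdot|S_t)$ for a fixed policy $\gamma$.
\end{itemize}
Neither the Markov property nor stationarity is assumed. Given basis functions
$\bPhi=[\phi^1,\dots,\phi^d]^\intercal:\mathbb{S}\to\R^d$, a discount factor
$\beta\in(0,1)$ and any initial value $\theta_0$, the policy evaluation
algorithm is
\begin{align}\label{eq:td}
\theta_{t+1}=\theta_t-\alpha_t\bPhi(S_t)
\left[\theta_t^\intercal\bPhi(S_t)-C_t-\beta\theta_t^\intercal\bPhi(S_{t+1})\right].
\end{align}
Throughout, the learning rates are deterministic numbers with
\begin{align}\label{eq:rates}
\alpha_t\ge0,\qquad \sum_t\alpha_t=\infty,\qquad \sum_t\alpha_t^2<\infty.
\end{align}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of
a matrix. The proof is arranged as follows:
\begin{itemize}
\item \textbf{Convergence (Section \ref{sec:sa}):} We show that the noise
averages out over blocks, and deduce that a general linear recursion converges.
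This replaces the proof of Proposition 1 of \cite{kara}, including its Lemmas
2--4 and the three appendices.
\item \textbf{The limit (Sections \ref{sec:mdp}--\ref{sec:conv}):} We define the
Bellman operator and the projection, and prove the theorem by a direct
computation.
\end{itemize}

\section{Policy Evaluation without the Markov Property}

\subsection{A Linear Stochastic Approximation Result}\label{sec:sa}

Let $Z_t:=(S_{t+1},S_t,C_t,U_t)$, which is $\F_{t+1}$-measurable. Let $A(z)$ and
$b(z)$ be measurable functions with values in $\R^{d\times d}$ and $\R^d$. The
following is Assumption 1 of \cite{kara}.

\begin{assumption}\label{as:erg}
\leavevmode
\begin{itemize}
\item[i.] There is a probability measure $\pi$ such that
$\frac1N\sum_{t=1}^N f(Z_t)\to\int f\,d\pi$ almost surely, for each bounded
measurable $f$.
\item[ii.] With $A:=\int A(z)\pi(dz)$ and $b:=\int b(z)\pi(dz)$, the variables
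\[
Y_t^A:=\sum_{k=0}^\infty\|E[A(Z_{t+k})|\F_t]-A\|,\qquad
Y_t^b:=\sum_{k=0}^\infty\|E[b(Z_{t+k})|\F_t]-b\|
\]
are bounded in $L_2$, uniformly in $t$.
\item[iii.] $\|A(Z_t)\|$ and $\|b(Z_t)\|$ are bounded by a constant independent
of $t$.
\end{itemize}
\end{assumption}

By (i), applied to an indicator function, the bound in (iii) also holds
$\pi$-almost everywhere, so $A$ and $b$ are well defined.

The next lemma is the only probabilistic estimate that we need.

\begin{lemma}\label{lem:block}
Let Assumption \ref{as:erg} and \eqref{eq:rates} hold. Let $I_0,I_1,\dots$ be
disjoint, finite, deterministic sets of times such that
$a:=\sup_j\sum_{t\in I_j}\alpha_t<\infty$. Then, almost surely as $j\to\infty$,
\[
\sum_{t\in I_j}\alpha_t\big(A(Z_t)-A\big)\to0,\qquad
\sum_{t\in I_j}\alpha_t\big(b(Z_t)-b\big)\to0.
\]
\end{lemma}

\begin{proof}
Let $X_t$ be a fixed entry of $A(Z_t)-A$ or of $b(Z_t)-b$, and let $B$ be a
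constant with $|X_t|\le B$ for all $t$. For $t>s$, conditioning on $\F_{s+1}$
gives $|E[X_sX_t]|\le B\,E\big|E[X_t|\F_{s+1}]\big|$. Hence there is a constant
$L<\infty$ such that, for all $s$,
\begin{align}\label{eq:cov}
\sum_{t\ge s}|E[X_sX_t]|\le B^2+B\,E\big[Y^A_{s+1}+Y^b_{s+1}\big]\le L.
\end{align}

Fix $\epsilon>0$ and define
\[
q_j:=\sum_{t\in I_j}\alpha_t^2,\qquad
J_j:=\{t\in I_j:\alpha_t\le q_j/\epsilon\},\qquad
W_j:=\sum_{t\in J_j}\alpha_tX_t.
\]
If $t\in I_j\setminus J_j$, then $q_j>0$ and
$\alpha_t\le\epsilon\alpha_t^2/q_j$. The learning rates at these times therefore
sum to at most $\epsilon$, and
\[
\Big|\sum_{t\in I_j}\alpha_tX_t\Big|\le|W_j|+B\epsilon .
\]
For the remaining times, \eqref{eq:cov} gives
\[
E[W_j^2]\le2\sum_{s\in J_j}\alpha_s\sum_{t\in J_j,\,t\ge s}\alpha_t\,|E[X_sX_t]|
\le\frac{2aL}{\epsilon}\,q_j .
\]
Since $\sum_jq_j\le\sum_t\alpha_t^2<\infty$, the series $\sum_jW_j^2$ has finite
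expectation, and so $W_j\to0$ almost surely. Thus
$\limsup_j|\sum_{t\in I_j}\alpha_tX_t|\le B\epsilon$ almost surely. Letting
$\epsilon\to0$ along a sequence proves the claim for each of the finitely many
entries.
\end{proof}

We now show that, over a block of total learning rate about $h$, the error
contracts by a proportion of order $h$, up to perturbations of order $h^2$.

\begin{prop}\label{prop:sa}
Let Assumption \ref{as:erg} and \eqref{eq:rates} hold. Suppose that $A$, which
need not be symmetric, satisfies $x^\intercal Ax\ge\mu\|x\|^2$ for some $\mu>0$
and all $x\in\R^d$. Then the iterates
\begin{align}\label{eq:sa}
\theta_{t+1}=\theta_t+\alpha_t\big(b(Z_t)-A(Z_t)\theta_t\big)
\end{align}
converge almost surely to $\theta^*:=A^{-1}b$.
\end{prop}

\begin{proof}
The hypothesis makes $A$ injective, so $\theta^*$ is well defined. With
$\delta_t:=\theta_t-\theta^*$ and $\xi_t:=b(Z_t)-A(Z_t)\theta^*$, the recursion
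becomes
\begin{align}\label{eq:err}
\delta_{t+1}=\delta_t+\alpha_t\big(\xi_t-A(Z_t)\delta_t\big).
\end{align}
Let $K$ be a constant that bounds $\|A\|$, $\|A(Z_t)\|$ and $\|\xi_t\|$ for all
$t$. Fix $0<h\le\mu/(18K^2)$. Since $\mu\le K$, we have $\mu h\le Kh\le1/18$.

\medskip\noindent\textbf{Blocks.}
Let $t_0:=0$, and let $t_{j+1}$ be the first integer for which the block
$I_j:=\{t_j,\dots,t_{j+1}-1\}$ satisfies $\sum_{t\in I_j}\alpha_t\ge h$. These
deterministic times are finite because $\sum_t\alpha_t=\infty$, and
$\sum_{t\in I_j}\alpha_t\to h$ because $\alpha_t\to0$. By Lemma \ref{lem:block},
almost surely,
\[
\bar A_j:=\sum_{t\in I_j}\alpha_tA(Z_t)\to hA,\qquad
\bar\xi_j:=\sum_{t\in I_j}\alpha_t\xi_t\to h(b-A\theta^*)=0 .
\]
Fix a sample path on which these limits hold. For a unit vector $x$ we have
$\|x-hAx\|^2\le1-2\mu h+K^2h^2$, and so $\|I-hA\|\le1-\mu h+K^2h^2/2$ by the
inequality $\sqrt{1+u}\le1+u/2$. Therefore, for all large $j$,
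\begin{align}\label{eq:good}
\sum_{t\in I_j}\alpha_t\le2h,\qquad
\|I-\bar A_j\|\le1-\mu h+K^2h^2,\qquad
\|\bar\xi_j\|\le K^2h^2 .
\end{align}
We consider only such $j$ below.

\medskip\noindent\textbf{Within a block.}
Put $r_j:=\|\delta_{t_j}\|$ and
$\Delta_j:=\max_{t\in I_j}\|\delta_t-\delta_{t_j}\|$. By \eqref{eq:err}, the step
at time $t\in I_j$ has norm at most $K\alpha_t(1+r_j+\Delta_j)$. Summing gives
$\Delta_j\le2Kh(1+r_j+\Delta_j)$. As $2Kh\le1/2$, it follows that
\begin{align}\label{eq:osc}
\Delta_j\le4Kh(1+r_j).
\end{align}

\medskip\noindent\textbf{Across a block.}
Summing \eqref{eq:err} over $I_j$, we get
\[
\delta_{t_{j+1}}=(I-\bar A_j)\delta_{t_j}+\bar\xi_j
-\sum_{t\in I_j}\alpha_tA(Z_t)(\delta_t-\delta_{t_j}).
\]
The last sum has norm at most $2Kh\Delta_j\le8K^2h^2(1+r_j)$. Using
\eqref{eq:good}, and then $9K^2h\le\mu/2$, we obtain
\[
r_{j+1}\le(1-\mu h)r_j+9K^2h^2(1+r_j)
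\le\Big(1-\frac{\mu h}{2}\Big)r_j+9K^2h^2 .
\]
Iterating this inequality gives $\limsup_jr_j\le18K^2h/\mu\le1$. Together with
\eqref{eq:osc}, this yields
\[
\limsup_{t\to\infty}\|\delta_t\|\le\limsup_{j\to\infty}\,(r_j+\Delta_j)
\le\Big(\frac{18K^2}{\mu}+8K\Big)h .
\]
This holds almost surely for each fixed $h$. Letting $h\to0$ along a sequence
completes the proof.
\end{proof}

\subsection{The Stationary Regime MDP}\label{sec:mdp}

Let $(S',S,C,U)$ have the law $\pi$ of Assumption \ref{as:erg}. We write $E^\pi$
for the corresponding expectation, and $L_2(\pi,\mathbb{S})$ for the $L_2$ space
of the law of $S$. The stationary regime MDP of \cite{kara} has cost
$c(s,u):=E^\pi[C|S=s,U=u]$, and its transition kernel $\eta(\cdot|s,u)$ is the
conditional law of $S'$ given $S=s$, $U=u$. Its Bellman operator for the policy
$\gamma$ acts on $f\in L_2(\pi,\mathbb{S})$ by
\begin{align}\label{eq:bellman}
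T^\gamma f(s):=\int_{\mathbb{U}}\Big(c(s,u)+\beta\int f(s')\eta(ds'|s,u)\Big)\gamma(du|s).
\end{align}
As in \cite{kara}, the cost is understood to be integrable enough for these
definitions to make sense. It enters our proof only through the bounded product
$\bPhi(S)C$.

\begin{lemma}\label{lem:pi}
Under Assumption \ref{as:erg}(i), $S$ and $S'$ have the same law, and
\[
T^\gamma f(S)=E^\pi[C+\beta f(S')\,|\,S].
\]
\end{lemma}

\begin{proof}
By bounded convergence, $\int F\,d\pi=\lim_N\frac1N\sum_{t=1}^NE[F(Z_t)]$ for
every bounded measurable $F$. For $F=g(s')-g(s)$ with $g$ bounded, the sum
telescopes and the limit is zero. This proves the first claim. For
$F=g(s,u)-\int g(s,v)\gamma(dv|s)$ with $g$ bounded, every term is zero. Hence
$U$ has conditional law $\gamma(\cdot|S)$ given $S$, and the second claim follows
from \eqref{eq:bellman} by the tower property.
\end{proof}

\subsection{Basis Functions and Projection}\label{sec:proj}

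The standing conditions on the basis functions are Assumptions 3 and 4 of
\cite{kara}.

\begin{assumption}\label{as:basis}
We have $\|\phi^i\|_\infty\le1$ for each $i$, and the matrix
$\Sigma:=E^\pi[\bPhi(S)\bPhi^\intercal(S)]$ is invertible.
\end{assumption}

Let $\sigma_{\min}>0$ be the smallest eigenvalue of $\Sigma$. By the normal
equations, the orthogonal projection of $L_2(\pi,\mathbb{S})$ onto the span of
$\phi^1,\dots,\phi^d$ is
\begin{align}\label{eq:proj}
\Pi f=\bPhi^\intercal\,\Sigma^{-1}E^\pi[\bPhi(S)f(S)].
\end{align}

\subsection{Convergence of Policy Evaluation}\label{sec:conv}

The algorithm \eqref{eq:td} is the recursion \eqref{eq:sa} with
\begin{align}\label{eq:Ab}
A(Z_t)=\bPhi(S_t)\big(\bPhi(S_t)-\beta\bPhi(S_{t+1})\big)^\intercal,\qquad
b(Z_t)=\bPhi(S_t)C_t .
\end{align}

\begin{theorem}[{\cite[Theorem 1]{kara}}]\label{thm:main}
Let Assumption \ref{as:erg} hold for the functions in \eqref{eq:Ab}, let
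Assumption \ref{as:basis} hold, and let the learning rates satisfy
\eqref{eq:rates}. Then the iterates \eqref{eq:td} converge almost surely to a
vector $\theta^*\in\R^d$, and $V:={\theta^*}^\intercal\bPhi$ is the unique fixed
point of $\Pi T^\gamma$ in $L_2(\pi,\mathbb{S})$.
\end{theorem}

\begin{proof}
Let $x\in\R^d$ and $v:=x^\intercal\bPhi$. Since $S$ and $S'$ have the same law,
the Cauchy--Schwarz inequality gives $E^\pi[v(S)v(S')]\le E^\pi[v(S)^2]$. Hence
\[
x^\intercal Ax=E^\pi[v(S)^2]-\beta E^\pi[v(S)v(S')]
\ge(1-\beta)\,x^\intercal\Sigma x\ge(1-\beta)\sigma_{\min}\|x\|^2 .
\]
By Proposition \ref{prop:sa}, $\theta_t\to\theta^*=A^{-1}b$ almost surely.

Every fixed point of $\Pi T^\gamma$ lies in the range of $\Pi$, so it has the
form $\bPhi^\intercal\theta$. For any $\theta\in\R^d$, Lemma \ref{lem:pi} and
\eqref{eq:proj} give
\begin{align*}
\Pi T^\gamma(\bPhi^\intercal\theta)
&=\bPhi^\intercal\Sigma^{-1}
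E^\pi\big[\bPhi(S)\big(C+\beta\bPhi^\intercal(S')\theta\big)\big]\\
&=\bPhi^\intercal\theta+\bPhi^\intercal\Sigma^{-1}(b-A\theta).
\end{align*}
The basis functions are linearly independent in $L_2(\pi,\mathbb{S})$. Thus
$\bPhi^\intercal\theta$ is a fixed point if and only if $A\theta=b$, that is, if
and only if $\theta=\theta^*$.
\end{proof}

\begin{remark}
Assumption \ref{as:erg}(ii) was used only to obtain \eqref{eq:cov}. The theorem
therefore remains true if $Y_t^A$ and $Y_t^b$ are bounded in $L_1$ instead of
$L_2$. More generally, it suffices that
$\sup_s\sum_{t\ge s}|E[X_sX_t]|<\infty$ for each entry $X_t$ of $A(Z_t)-A$ and of
$b(Z_t)-b$.
\end{remark}

\begin{remark}\label{rem:rates}
The statement in \cite{kara} does not require monotone learning rates, although
the estimates of the third term in its Appendices A and B use
$|\alpha_{t+1}-\alpha_t|=\alpha_t-\alpha_{t+1}$. The proof above needs no such
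condition. It applies, for example, to $\alpha_t=(2+(-1)^t)/(t+1)$, for which
$\sum_t|\alpha_{t+1}-\alpha_t|=\infty$.

Both proofs treat the learning rates as deterministic, and the theorem is false
for general adapted rates. Take $d=1$, $\bPhi\equiv1$, $C_t=S_t$ independent and
uniform on $\{0,1\}$, and $\alpha_t=S_t/(t+1)$. Then \eqref{eq:rates} holds almost
surely and $\theta_{t+1}=\theta_t+\alpha_t(1-(1-\beta)\theta_t)$. Hence
$\theta_t\to1/(1-\beta)$, which is twice $A^{-1}b$.
\end{remark}

\end{document}
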